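# Limits of exact methods for road clearance with strict deadlines: a 4ⁿ algorithm and two lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Briskorn, Kimms and Olschok introduced the problem of clearing one blocked road per period so that relief goods meet strict deadlines, and solved it by branch and bound. This paper asks how far exact methods can be improved. On networks with $n$ components, their algorithm can branch on $n^{(1-o(1))n}$ nodes. We solve the problem in time $4^n$, up to a polynomial factor. No pure dynamic program, meaning a (min,+) recursion valid for all non-negative road weights, achieves a base below 4. We then consider the number $k$ of components with supply or demand. A $3^k$ algorithm is known for a common deadline. With several deadlines and a horizon of $O(k)$ periods, time $2^{O(k\log k)}$ suffices, again up to a polynomial factor. The exponent cannot be reduced to $o(k\log k)$ unless FPT = W[1], even if a single location has demand. For pure dynamic programs this bound holds unconditionally.

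**Keywords** Disaster road clearance · Deadlines · Exact algorithms · Dynamic programming · Lower bounds

## 1 Introduction

After a disaster, relief goods can only travel on roads that are open. The order in which roads are cleared therefore decides which deadlines can be met. Briskorn et al. (2020) model this in the Basic Simultaneous Road Clearance and Distribution Problem (BSRCDP). One edge of a network is cleared per period. At all times, each connected part of the cleared network must hold enough supply for the demand that has fallen due in it. The number of cleared edges is to be minimized.

Briskorn et al. prove strong NP-completeness and give an exact branch and bound (B&B) algorithm. Their hardness proof uses a single deadline, so it does not show what several deadlines cost. Nor does it indicate how far the algorithm is from the best possible. We study both questions for two measures of size.

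The first measure is the number $n$ of components, that is, of nodes after all unblocked roads have been contracted. We give instances on which the B&B algorithm branches on $n^{(1-o(1))n}$ nodes, and an algorithm whose running time has the exponential factor $4^n$. We then prove that, for every $\varepsilon>0$, pure dynamic programs need $(4-\varepsilon)^n$ operations in the worst case. These are recursions that use only minimum and addition and stay correct for arbitrary non-negative edge weights. With a common deadline, base 3 suffices for them. Our $4^n$ algorithm uses subtraction, but pure dynamic programs also attain base 4 when the connected parts of all solutions have bounded size, as in our hard instances.

The second measure is the number $k$ of *terminals*, the components that have supply or demand. All other components are mere *junctions*. With a common deadline, junctions only affect the polynomial factor of a $3^k$ algorithm. We show that several deadlines change this. For a horizon of $O(k)$ periods, the best possible dependence on $k$ is $2^{\Theta(k\log k)}$, provided that FPT ≠ W[1]. One demand location and polynomially bounded amounts suffice for the lower bound. For pure dynamic programs, no complexity assumption is needed.

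Related work is discussed in Sect. 2, and Sect. 3 contains the definitions. The B&B example and the algorithms are given in Sect. 4. The lower bounds are proved in Sects. 5 and 6, and Sect. 7 concludes.

## 2 Literature overview

We concentrate on complexity results and exact methods. Nurre and Sharkey (2014) study the complexity of integrated network design and scheduling, and Averbakh and Pereira (2015) treat network construction with due dates. We know of no earlier $2^{O(n)}$ algorithm for BSRCDP on general networks, and of no earlier lower bounds of the kinds proved here.

With a common deadline, BSRCDP amounts to the unit-cost generalized point-to-point connection problem (Hajiaghayi et al. 2016). Building on the Steiner tree algorithm of Dreyfus and Wagner (1971), Nutov and Vaknin (2025, Theorem 15) solve that problem in time $3^k$, up to a polynomial factor. This is the closest earlier result. Theorem 3 shows that no single-exponential bound of this form extends to several deadlines unless FPT = W[1].

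Lower bounds for (min,+) computations were proved by Jerrum and Snir (1982), among others. Jukna (2015) surveys the methods, and Kluk and Nederlof (2025) apply them to connectivity problems. Lemma 2 is a variant of the decomposition argument used in this literature. Our contribution lies in the instances to which it is applied.

Lokshtanov et al. (2018) derive bounds of the form $2^{\Omega(k\log k)}$ from the Exponential Time Hypothesis, using permutations to store information. Refutations of that hypothesis were announced in 2026 (see Kundu et al. 2026), and we do not use it. Deriving running-time bounds from the separation of parameterized classes is an established idea (Cai and Juedes 2003; Molter 2026). Selecting both the vertices and the edges of a clique and testing their consistency follows Fellows et al. (2009). The new part of our reduction is the consistency test by deadlines.

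## 3 Problem description and preliminary results

### 3.1 The problem

We use the reduced formulation of Briskorn et al. (2020, Sect. 3.2) with integer data. Write $[m]=\{1,\dots,m\}$. Logarithms are binary.

An instance $I$, of encoding length $|I|$, has a graph $G=(C,E)$ with $n$ components and blocked edges $E$. Each component has a non-negative supply and a list of demands with deadlines. The largest deadline is $T$. For $S\subseteq C$, the *balance* $b(S,t)$ is the supply in $S$ minus the demand in $S$ with deadline at most $t$. It is additive in $S$ and non-increasing in $t$.

Given a sequence of at most $T$ distinct edges, the *blocks* of period $t$ are the connected parts of the graph on $C$ formed by the edges in positions up to $t$. The sequence is *feasible* if $b(S,t)\ge0$ for every $t\in[T]$ and every block $S$ of period $t$.

BSRCDP: Given $I$, find a shortest feasible sequence or report that there is none.

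A *plan* assigns at most one edge to each period, with idle periods and repetitions allowed. Its blocks and its feasibility are defined in the same way.

**Lemma 1** *Every feasible plan yields a feasible sequence whose edges form a forest and belong to the plan.*

*Proof* Delete the idle periods and the edges that do not merge two blocks, and close the gaps. Each new block of period $t$ is a disjoint union of old blocks of period $t$. Its balance is therefore non-negative. □

Hence only the first $N=\min\{T,n-1\}$ periods are needed for clearing.

### 3.2 Pure dynamic programs

Let $\mathcal F$ be the family of edge sets of feasible sequences of a feasible instance. A *pure dynamic program* for this instance is a circuit with binary min and + gates. Its inputs are real constants and variables $y_e$, $e\in E$. For all $y\ge0$ it must output
$$f(y)=\min_{F\in\mathcal F}\sum_{e\in F}y_e .$$
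For $y\equiv1$ this is the optimum of BSRCDP. The circuit may depend arbitrarily on the graph, supplies, demands and deadlines. Only its gates are counted.

**Lemma 2** *Let $E_1,\dots,E_m\subseteq E$ be disjoint, with $m\ge2$. Suppose that every member of $\mathcal F$ has $T$ edges, exactly one of them in each $E_j$. If there is a pure dynamic program with $s$ gates, then $\mathcal F$ splits into at most $s$ classes with the following property.*

*Each class has a partition $[m]=P_1\cup P_2\cup P_3$ with all $|P_i|\le m/2$. For any $F,F'$ in the class and any $i$, some $F''\in\mathcal F$ with $F''\subseteq F\cup F'$ agrees with $F'$ on $E_j$ for $j\in P_i$ and with $F$ on $E_j$ for $j\notin P_i$.*

*Proof* Since $f(y)=\lim_{\lambda\to\infty}f(\lambda y)/\lambda$, all constants can be replaced by zero. A *derivation* is a tree obtained by unfolding the circuit from its output, following one input of each min gate and both inputs of each + gate. Its vector $x\in\mathbb Z_{\ge0}^E$ counts the variables at its leaves. The circuit outputs the minimum of $y\cdot x$ over all derivations.

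Taking $y=0$ on the support of $x$ and $y=1$ elsewhere shows that this support contains a member of $\mathcal F$. So the entries of $x$ sum to at least $T$, and in case of equality $x$ is the incidence vector of a member. Conversely, taking $y=1$ on $F\in\mathcal F$ and $y=2$ elsewhere shows that the incidence vector of $F$ has a derivation. Fix one for each $F$.

In this derivation, choose a lowest node that has more than $m/2$ leaves from $\bigcup_jE_j$ below it. This node is a + gate. Classify $F$ by that gate. Write its vector as $x=x_1+x_2+x_3$, where $x_1,x_2$ come from the two subtrees and $x_3$ from the rest. Let $P_i$ contain those $j$ whose edge occurs in $x_i$. Then $|P_i|\le m/2$.

Let $x'$ belong to another member of the class. Exchanging subtrees gives derivations of $x-x_i+x_i'$ and $x'-x_i'+x_i$. Together their entries sum to $2T$, so both represent members of $\mathcal F$. Each has exactly one edge in every $E_j$, which forces $P_i'=P_i$. The first vector gives $F''$. □

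## 4 Exact solution methods

### 4.1 Worst case of the branch and bound algorithm

The algorithm of Briskorn et al. (2020, Sect. 5) takes the block that runs short next. It branches over the ways of connecting this block in time to a minimal set of blocks with enough surplus. It discards repeated partitions of $C$, and so branches on at most $n^n$ nodes. This is essentially attained.

**Proposition 1** *There are feasible instances on which the B&B algorithm branches on $n^{(1-o(1))n}$ nodes.*

*Proof* Take $q\ge4$ and $w=\lceil\log q\rceil$. Join $q$ demand components completely to $qw$ components of unit supply. The $i$-th demand is $w$, with deadline $iw$. All supply is needed, so the optimum is $qw$.

At depth $i<q$, exactly $iw$ edges have been cleared. There are $w$ periods in which to connect the next demand to $w$ unused supplies. The branches are therefore the stars on all $w$-sets of unused supplies. The rule that keeps only one branch applies only at depth $q-1$.

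The resulting partitions are distinct, and no branch exceeds length $qw\le n-1$. The algorithm's lower bound adds the number of cleared edges, the number of deficient blocks and their least distance to a surplus, and subtracts one. At depth $i<q$ it equals $iw+q-i<qw$. Thus no node of depth below $q$ is fathomed. The number of nodes at depth $q-1$ is
$$\frac{(qw)!}{(w!)^q}\ge (q/e)^{qw}=n^{(1-o(1))n},$$
where $n=q(w+1)$. □

### 4.2 A single-exponential algorithm

Instead of advancing through time, we build each block separately and record the periods it occupies.

**Theorem 1** *BSRCDP can be solved in time $2^{n+N}|I|^{O(1)}\le 4^n|I|^{O(1)}$.*

*Proof* Let $S\subseteq C$ and $U\subseteq[N]$. Call $(S,U)$ *realizable* if the edges of some spanning tree of $G[S]$ can be assigned bijectively to $U$ so that all its blocks have non-negative balance in all periods before $\max U$. For $U=\emptyset$ this means $|S|=1$.

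Let $u=\max U$. Then $(S,U)$ is realizable if and only if $G[S]$ is connected and there are partitions $S=S_1\cup S_2$ and $U\setminus\{u\}=U_1\cup U_2$ such that
$$(S_i,U_i)\text{ is realizable and }b(S_i,u-1)\ge0\qquad(i=1,2).\tag{1}$$
For necessity, remove the last edge. For sufficiency, connectivity provides an edge between $S_1$ and $S_2$ for period $u$. Monotonicity of $b$ covers the periods in which the finished blocks $S_i$ wait for it.

Björklund et al. (2007) compute all values of the subset convolution $(f*g)(X)=\sum_{Y\subseteq X}f(Y)g(X\setminus Y)$ on a ground set of size $d$ with $O(d^22^d)$ arithmetic operations. Regard $(S,U)$ as a subset of the disjoint union of $C$ and $[N]$. For $u=1,\dots,N$, let $f_u$ be the indicator of the realizable pairs with $U\subseteq[u-1]$ and $b(S,u-1)\ge0$. By (1), $f_u*f_u$ determines all realizable pairs with $\max U=u$.

Finally, let $g$ indicate the realizable pairs with $b(S,T)\ge0$. The $j$-fold convolution of $g$ is positive at some $(C,U)$ exactly if a feasible plan within $[N]$ clears a spanning forest with $j$ trees. Such a forest has $n-j$ edges. By Lemma 1, the largest such $j$ gives the optimum, and the instance is infeasible if there is none. All numbers have polynomial length, and backtracking recovers a sequence. □

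**Proposition 2** *Every feasible instance has a pure dynamic program with $9^nn^{O(1)}$ gates. If all blocks of feasible sequences have at most $d$ components, $4^nn^{O(d)}$ gates suffice. With a common deadline, $3^nn^{O(1)}$ gates suffice.*

*Proof* Compute the least weight of each realizable pair by minimizing over the partitions in (1) and the joining edge. Then assemble forests one tree at a time. There are $3^{n+N}$ pairs of disjoint subsets of the ground set, which gives the first bound. In the second case, each of the at most $4^n$ states is extended by one of $n^{O(d)}$ pairs. With a common deadline the order of clearing is irrelevant, so $U$ can be replaced by its size. □

### 4.3 Few terminals

**Proposition 3** *BSRCDP can be solved in time $(k+T)^{O(T)}|I|^{O(1)}$.*

*Proof* Take the $k$ terminals and $2T$ placeholders of balance zero. Enumerate all sequences of at most $T$ pairs of these that form a forest and are feasible. For each, test whether its nodes can be mapped into $C$ so that terminals are fixed and edges go to edges. This takes polynomial time: compute the possible images of each node from the leaves upward.

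The image is a feasible plan. Indeed, the terminal set of each of its blocks is a disjoint union of terminal sets of blocks of the enumerated sequence. Conversely, an optimal sequence is enumerated, up to renaming its junctions. Lemma 1 completes the proof. □

## 5 Lower bound in the number of components

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are a constant $d$ and feasible instances with arbitrarily large $n$ for which every pure dynamic program has at least $(4-\varepsilon)^n$ gates. In these instances all amounts are $n^{O(d)}$, and all blocks of feasible sequences have at most $d$ components.*

By Proposition 2, the constant 4 is best possible in this statement.

### 5.1 Basic idea

The recursion (1) remembers both the components and the periods that have been used. We construct instances in which neither can be forgotten. Each solution first pairs $m$ *centres* with $m$ *timers*. A pair determines $\Delta$ periods and $\Delta$ *stores* that its block must use. The pairs thus compete for $2\Delta m$ resources, although there are only $(\Delta+2)m$ components.

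### 5.2 Construction

Let $\Delta,w,\gamma\ge2$ and $m=\gamma w$. Fix maps $g_1,\dots,g_{2\Delta}:[m]\to\{0,\dots,\gamma-1\}$, each taking every value $w$ times. The preimages of the values are the *cells* of $g_\ell$.

A *labelling* gives each $c\in[m]$ a type $\beta(c)\in[w]^{2\Delta}$. Put
$$p_\ell(c)=w\,g_\ell(c)+\beta_\ell(c)\in[m].$$
The labelling is *proper* if every $p_\ell$ is a permutation of $[m]$. Equivalently, each $\beta_\ell$ maps each cell of $g_\ell$ bijectively onto $[w]$. There are $\Lambda=(w!)^{2\Delta\gamma}$ proper labellings.

There are at most $(m+1)^{w^{2\Delta}}$ multisets of $m$ types. Choose one, $\Theta$, that is shared by at least $\Lambda/(m+1)^{w^{2\Delta}}$ proper labellings. Every labelling with multiset $\Theta$, proper or not, satisfies
$$\sum_{c}p_\ell(c)=1+2+\dots+m\qquad(\ell\in[2\Delta]).\tag{2}$$

Let $T=(\Delta+1)m$, $B=\Delta m+1$ and $M=m^2B^\Delta$. The components are as follows. Demands of one component with equal deadlines are added.

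- For $\ell\in[\Delta]$ and $a\in[m]$, store $(\ell,a)$ has supply $2\gamma M+aB^{\ell-1}$ and no demand. We call $aB^{\ell-1}$ its *tag*. All tags together sum to less than $M$.
- There is one timer for each $\theta\in\Theta$, counted with multiplicity. It has no supply. It demands $\gamma M$ in period $m$, and $M$ in each period $\ell m+iw+\theta_\ell$ with $\ell\in[\Delta]$ and $0\le i<\gamma$. In period $T$ it also demands $\sum_{\ell=1}^\Delta\theta_{\Delta+\ell}B^{\ell-1}$.
- Centre $c\in[m]$ has supply $(\gamma+g_1(c))M$. For $\ell=2,\dots,\Delta$ it demands $(\gamma+g_{\ell-1}(c)-g_\ell(c))M$ in period $\ell m+1$. In period $T$ it demands $(\gamma+g_\Delta(c))M+\sum_{\ell=1}^\Delta w\,g_{\Delta+\ell}(c)B^{\ell-1}$.

Every centre is joined to every timer and every store, and there are no other edges. Thus $n=(\Delta+2)m$.

**Lemma 3** *Every feasible sequence has $T$ edges. They form $m$ disjoint stars, each with one centre, one timer and $\Delta$ stores. Giving each centre the type of its timer yields a proper labelling. Every proper labelling with multiset $\Theta$ arises in this way.*

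*Proof* Each timer needs an edge by period $m$, so the first $m$ edges give each timer exactly one. No centre can supply two timers. These edges therefore match centres to timers and define a labelling with multiset $\Theta$.

Consider centre $c$, its timer and a set $X$ of stores with total tag $\operatorname{tag}(X)$. In period $\ell m+\tau<T$, where $\ell\in[\Delta]$ and $\tau\in[m]$, their balance is
$$M\bigl(2\gamma(|X|-\ell+1)+g_\ell(c)-z\bigr)+\operatorname{tag}(X).$$
Here $z$ counts the $i\in\{0,\dots,\gamma-1\}$ with $iw+\beta_\ell(c)\le\tau$. The integer $g_\ell(c)-z$ lies in $[-\gamma,\gamma-1]$ and is negative exactly if $\tau\ge p_\ell(c)$. Hence the balance is non-negative if and only if
$$|X|\ge\begin{cases}\ell-1&\text{for }\tau<p_\ell(c),\\ \ell&\text{for }\tau\ge p_\ell(c).\end{cases}\tag{3}$$
In period $T$ the balance is
$$2\gamma M(|X|-\Delta)+\operatorname{tag}(X)-\sum_{\ell=1}^\Delta p_{\Delta+\ell}(c)B^{\ell-1}.\tag{4}$$

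Sum (4) over any distribution of all stores among the centres. By (2) the sum is zero, so total supply equals total demand. Every final block therefore has balance zero, and no store stays isolated. There are $\Delta m$ stores and $\Delta m$ remaining periods. So each of these periods attaches a new store to a centre, and the blocks are stars. By (4), each centre receives at least $\Delta$ stores, and hence exactly $\Delta$.

By (3) and (4), centre $c$ receives its $\ell$-th store no later than period $\ell m+p_\ell(c)$. The actual periods sum to $(m+1)+\dots+T$. By (2), these upper bounds have the same sum, so all are attained. Since the periods are distinct, $p_1,\dots,p_\Delta$ are permutations.

Now read the equation "(4) equals zero" in base $B$. Adding $\Delta$ tags causes no carry, and all $\Delta$ digits $p_{\Delta+\ell}(c)$ are positive. So the stores of $c$ are exactly $(\ell,p_{\Delta+\ell}(c))$ for $\ell\in[\Delta]$. Since the stars are disjoint, $p_{\Delta+1},\dots,p_{2\Delta}$ are permutations too.

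Conversely, take a proper labelling with multiset $\Theta$ and match the timers accordingly in the first $m$ periods. Join store $(\ell,p_{\Delta+\ell}(c))$ to $c$ in period $\ell m+p_\ell(c)$. No store or period is used twice. The pair of $c$ has balance $g_1(c)M\ge0$ in period $m$, and (3) and (4) cover all later periods. □

### 5.3 Counting the gates

Call a partition $P=(P_1,P_2,P_3)$ of $[m]$ *balanced* if all $|P_i|\le m/2$. Define
$$\varphi(P)=\prod_{\ell=1}^{2\Delta}\ \prod_{Z\text{ cell of }g_\ell}\frac{|Z\cap P_1|!\,|Z\cap P_2|!\,|Z\cap P_3|!}{w!}.$$

**Lemma 4** *The maps $g_\ell$ can be chosen so that every balanced $P$ satisfies*
$$\varphi(P)\le3^m\bigl((w+1)^{2\gamma}(m+1)^22^{-m}\bigr)^{2\Delta}.$$

*Proof* Choose the maps independently and uniformly. Fix a balanced $P$, and put $m_i=|P_i|$ and $K=m!/(m_1!m_2!m_3!)$. The multinomial expansion of $(\sum_i m_i/m)^m=1$ has at most $(m+1)^2$ terms. The largest is $K\prod_i(m_i/m)^{m_i}\le K2^{-m}$. Thus $K\ge2^m/(m+1)^2$.

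For one map, the table of the numbers $|Z\cap P_i|$ has at most $(w+1)^{2\gamma}$ possible values. A possible table has probability
$$\frac1K\prod_Z\frac{w!}{|Z\cap P_1|!\,|Z\cap P_2|!\,|Z\cap P_3|!}.$$
So the factor of $\varphi(P)$ belonging to this map has expectation at most $(w+1)^{2\gamma}/K$. Multiply over the $2\Delta$ maps and sum over the at most $3^m$ balanced partitions. The expectation of $\sum_P\varphi(P)$ is then at most the stated bound, so some choice of maps meets it. □

*Proof of Theorem 2* Use the maps of Lemma 4, and let $E_c$ consist of the edges from centre $c$ to the timers. By Lemma 3, Lemma 2 applies to any pure dynamic program. Let the program have $s$ gates.

Fix a class, its partition $P$, and the labelling $\beta$ of one member. Let $\beta'$ be the labelling of any member. By Lemmas 2 and 3, the labelling that equals $\beta'$ on $P_i$ and $\beta$ elsewhere is proper. For each cell $Z$ of $g_\ell$, this gives
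$$\beta'_\ell(Z\cap P_i)=[w]\setminus\beta_\ell(Z\setminus P_i)=\beta_\ell(Z\cap P_i).$$
The class therefore yields at most $\varphi(P)\Lambda$ labellings. All classes together yield at least $\Lambda/(m+1)^{w^{2\Delta}}$. For fixed $\Delta$ and $w$, it follows that
$$\frac{\log s}{n}\ge\frac{2\Delta\bigl(1-2\log(w+1)/w\bigr)-\log3}{\Delta+2}-O\Bigl(\frac{\log m}{m}\Bigr).$$
The first term tends to 2 as $\Delta$ and $w$ grow. Fix them so that it exceeds $\log(4-\varepsilon)$, put $d=\Delta+2$, and let $\gamma\to\infty$. □

## 6 Lower bound in the number of terminals

For algorithms, we use the customary effective meaning of $o(k\log k)$: at most $k\log k/\lambda(k)$ for some computable, non-decreasing, unbounded function $\lambda\ge1$.

**Theorem 3** *Consider instances in which only one component has demand, $k\le T\le3k/2$, and all amounts are $O(k^4)$.*

*(a) Unless FPT = W[1], no deterministic algorithm decides their feasibility in time $2^{o(k\log k)}|I|^{O(1)}$.*

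*(b) The feasible ones do not all have pure dynamic programs with $2^{o(k\log k)}n^{O(1)}$ gates.*

Proposition 3 solves these instances in time $2^{O(k\log k)}|I|^{O(1)}$, so (a) is tight up to the constant in the exponent.

### 6.1 Basic idea

We reduce from the following problem, which is W[1]-hard with parameter $h$ (Fellows et al. 2009).

MULTICOLORED CLIQUE: Given a graph $H$ with vertex classes $V_1,\dots,V_h$, each a copy of $[\nu]$, is there a clique with one vertex in each class?

We may assume that $h,\nu\ge2$ and that every two classes are joined by an edge.

A vertex is encoded by the order in which a path of junctions passes $r$ stores. Only about $\log\nu/\log\log\nu$ stores are needed for this. The deadlines force two such paths to be cleared in step, and they compare the prefix sums of the two orders.

### 6.2 Construction

Let $r$ be the least positive integer with $r!\ge r^3\nu$. Then $r!<r^4\nu$, so $r\log r=O(\log\nu)$. For a permutation $\pi$ of $[r]$, the number
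$$\Phi(\pi)=\sum_{j=1}^r\bigl(\pi(1)+\dots+\pi(j)\bigr)$$
lies in $[r^3]$. Hence there are distinct permutations $\pi_1,\dots,\pi_\nu$ with the same value of $\Phi$. Enumeration finds them in time polynomial in $\nu$.

A *selector* is a subset of $[h]$ of size one or two. The *options* of $\{i\}$ are the vertices of $V_i$. The options of $\{i,i'\}$ are the edges between $V_i$ and $V_{i'}$.

A *test* is an ordered pair $c=(i,i')$ with $i\ne i'$. Its side $+1$ is the selector $\{i\}$, and its side $-1$ is $\{i,i'\}$. For an option $o$ of either side, let $o(c)\in[\nu]$ be its vertex in $V_i$.

Test $c$ has the *rounds* $(c,1),\dots,(c,r)$. Number all rounds, test by test, as $\rho=1,\dots,R$, where $R=h(h-1)r$. Each round has two *seats*, owned by the two sides of its test.

Put $Q=2Rr+1$ and $M=2R^2Q$. The network consists of the following parts.

- Component $z$ has no supply. For each $\rho\in[R]$ it demands $4M+2Q(R-\rho)$ with deadline $6\rho$.
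- Each seat of round $\rho$ has a *marker* with supply $M+Q(R-\rho)$.
- For each test $c$, side $\sigma\in\{+1,-1\}$ and $a\in[r]$, there is a *store* $(c,\sigma,a)$ with supply $M+\sigma a$.
- Each option $o$ has its own path starting at $z$. The path has one new junction for each seat owned by the option's selector, in the order of the rounds. The junction for side $\sigma$ of round $(c,j)$ is joined to the marker of that seat and to the store $(c,\sigma,\pi_{o(c)}(j))$.

We have $k=4R+1$, $T=6R$ and $n=O(h^2\nu^2R)$. All amounts are $O(R^4)$.

**Lemma 5** *The edge sets of feasible sequences correspond bijectively to the multicolored cliques of $H$. The set for a clique consists of the paths of its vertices and edges, together with all edges from these paths to markers and stores. It has $T$ edges.*

*Proof* Take a feasible sequence, and let $S_\rho$ be the block of $z$ in period $6\rho$. Call the supply of a marker or store minus $M$ its *offset*. Any set of offsets sums to at most $2RQ(R-1)+2Rr<M$.

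The demand due in period $6\rho$ is at least $4\rho M$, so $S_\rho$ contains at least $4\rho$ supply components. Each of them is adjacent to a junction in $S_\rho$, and each junction is adjacent to exactly two supply components. Hence $S_\rho$ contains at least $2\rho$ junctions. But $|S_\rho|\le6\rho+1$, so both counts are exact. It follows that $S_\rho$ contains $2\rho$ markers and $2\rho$ stores, each with exactly one neighbour in $S_\rho$.

The markers must be those of the first $\rho$ rounds. Otherwise their offsets would fall short of $2Q\sum_{\rho'\le\rho}(R-\rho')$ by at least $Q$, while the offsets of the stores contribute at most $2Rr<Q$. So $S_\rho$ has exactly one junction for each seat of the first $\rho$ rounds, and no others.

Supply components are leaves of $G[S_\rho]$. Each junction in $S_\rho$ is therefore connected to $z$ along its own path. In $S_R$, the junction for the last seat of a selector brings a whole path with it, and this path fills all seats of the selector. Thus exactly one option is used per selector. Since $S_\rho\subseteq S_R$, the same options are used throughout.

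Let the options on sides $+1$ and $-1$ of test $c$ have the values $u$ and $v$ at $c$. The offsets of the stores of a completed test cancel. At the deadline of round $(c,j)$, the balance of the block of $z$ is therefore
$$\sum_{a=1}^j\bigl(\pi_u(a)-\pi_v(a)\bigr).\tag{5}$$
These $r$ numbers are non-negative and sum to $\Phi(\pi_u)-\Phi(\pi_v)=0$. They all vanish, so $\pi_u=\pi_v$ and $u=v$. This holds for every test, so the selected edges join the selected vertices, which form a clique. The graph $G[S_R]$ is a tree with $T$ edges, so the edge set is as stated.

Conversely, take the options of a clique. In round $\rho$, spend six periods on the two junctions of that round and their markers and stores. No store is repeated, because each $\pi_u$ is a permutation. By (5), the balance is zero at every deadline. No demand falls due between deadlines or outside $z$, so the sequence is feasible. □

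### 6.3 Proof of Theorem 3

The constructed instances satisfy the restrictions of the theorem. Moreover, $k\log k\le Ah^3\log\nu$ for an absolute constant $A$.

(a) Suppose that feasibility can be decided in time $2^{k\log k/\lambda(k)}|I|^{O(1)}$. If $\lambda(k)\ge Ah^3$, the first factor is at most $\nu$. Otherwise $k$, and with it the first factor, is bounded by a computable function of $h$. The construction takes polynomial time. By Lemma 5, MULTICOLORED CLIQUE is then fixed-parameter tractable, so FPT = W[1].

(b) Let $H$ be complete $h$-partite, so that $\mathcal F$ corresponds to $[\nu]^h$. Let $E_i$ consist of the first edges of the paths of selector $\{i\}$, and apply Lemma 2 with $m=h$.

Consider members $F,F'$ of one class, with tuples $v,v'$. Suppose that the tuples differ at some $i\in P_a$ and also at some $i'\notin P_a$. The member $F''$ obtained by exchanging $P_a$ selects $v'_i$ and $v_{i'}$. It therefore contains the path of the edge between these two vertices. That path is used by neither $F$ nor $F'$, which contradicts $F''\subseteq F\cup F'$.

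So any two tuples of a class differ within a single part, and a class has at most $3\nu^{h/2}$ members. At least $\nu^{h/2}/3$ gates are needed. On the other hand, for fixed $h$ and $D$ we have $2^{o(k\log k)}n^D\le\nu^{2D+o(1)}$ as $\nu\to\infty$. Choosing $h>4D$ proves the claim. □

## 7 Conclusion

The worst case of the B&B algorithm for BSRCDP can be improved from $n^{(1-o(1))n}$ nodes to a running time with exponential factor $4^n$. Deadlines limit further progress in two ways. They raise the base needed by pure dynamic programs from at most 3 to at least 4. Unless FPT = W[1], they also raise the dependence on the number of terminals from at most $3^k$ to $2^{\Theta(k\log k)}$ for horizons of length $O(k)$.

These are worst-case statements. The algorithm of Theorem 1 needs exponential space, and we make no claim about its speed on practical instances.

Two questions remain open. First, Theorem 2 does not exclude a base below 4 for unrestricted algorithms. Second, when blocks may be large, the best base for pure dynamic programs is only determined to lie between 4 and 9.
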